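# On the Worst Case of Over-Learning in Bootstrap Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrap search turns a local search procedure into a global one by remembering solved problems as trail-markers. Chen's algorithm keeps a marker permanently only after it has proved useful, and he observed that a stronger local search can then make learning slower. We determine how much slower. Take any finite domain, with problems drawn independently from any distribution. Suppose that the algorithm, with working memory size $m$, has expected failure probability $\delta$ after $n$ training problems. We prove that with any stronger local search and any nonempty working memory, it reaches $\delta+\varepsilon$ after $O(\varepsilon^{-2}n^2\sqrt m\log n)$ problems. For $m\le n$ this is optimal up to the logarithm when $\varepsilon$ is a small constant and the second working memory has fixed size. Thus, with fixed memory and tolerance, over-learning can square the training time and, up to a logarithm, can do no worse. In the same regime, matching a learner that stores every solved problem takes $n^{5/2}$ problems and $n^{5/4}$ markers in the worst case, up to logarithms. The exponents $2$, $5/2$ and $5/4$ are attained with symmetric reductions and uniformly distributed problems.

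## 1 Introduction

We study the training time of bootstrap search [Chen, 1995]. In this framework, a learner solves a new problem by reducing it, with a local search, to one that it has solved before. Chen's algorithm $\mathcal A(m)$ holds up to $m$ recently solved problems in a working memory. It makes one of them permanent only when that entry solves a problem that the permanent memory could not.

This rule has a surprising side effect, which Chen called *over-learning*. In his path planning experiments, widening the doorways of a workcell could lengthen training. A stronger local search quickly covers the easy problems, and those were the very problems that would have shown an important marker to be useful. Chen's theory concerns a random digraph and does not treat training time, so the size of the effect was left unknown.

In this paper, we ask how much harm a stronger local search can do. It is not evident that any bound exists. Enlarging the set of reductions changes which markers are promoted, each change affects later promotions, and solutions may pass through arbitrarily many markers. We give a bound that depends only on the original training time, the working memory size and the tolerance. Examples show that, for a fixed working memory, it is tight up to a logarithm. The same bound compares $\mathcal A(m)$ with the algorithm that stores everything it solves. There the exponent turns out to be $5/2$.

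Our work is related to finite-sample analyses of probabilistic roadmaps [Kavraki et al., 1998; Hsu et al., 1999; Tsao et al., 2020; Shaw et al., 2024]. Those analyses concern planners that keep their samples, and they use geometric parameters such as clearance or expansiveness. Visibility roadmaps [Siméon et al., 2000] and sparse roadmap spanners [Dobson and Bekris, 2014] discard samples, as $\mathcal A(m)$ does, but by other tests. We know of no earlier bound, for any of these selective rules, on the slowdown caused by adding reductions. In spirit, our question resembles those raised by the scheduling anomalies of Graham [1969] and the paging anomaly of Belady et al. [1969], where extra resources also hurt.

Our method comes from random discrete structures. We use the planting trick [Achlioptas and Coja-Oghlan, 2008] with a truncated second moment, as Mossel et al. [2022] do in their proof of the spread lemma of Frankston et al. [2021]. That lemma finds a member of a fixed family inside a random set. Here, what must be found depends on the learner's state, which in turn depends on what has been planted. Most of our proof deals with this feedback.

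## 2 Algorithm

A *domain* is a finite set $X$ of problems with a probability distribution $\mu$, which we may assume positive on $X$. A single marker $o\notin X$ represents the goal states. A local search is described by the sets $R(w)\subseteq X$ of problems that it reduces to $w$, for $w\in X\cup\{o\}$. For a set of markers $S$, let $R(S)=\bigcup_{w\in S}R(w)$.

We write $R\subseteq R'$, and call $R'$ *stronger*, if $R(w)\subseteq R'(w)$ for all $w$. We call $R$ *symmetric* if $v\in R(w)\Leftrightarrow w\in R(v)$ for all $v,w\in X$.

```
U ← {o};  W ← empty
for each arriving problem v
    if v ∈ R(U) then
        reduce v to the oldest suitable entry of U
    else if v ∈ R(W) then
        reduce v to the newest suitable entry w of W
        move w from W to U                  (promotion)
    if v was solved then
        add v to W; if |W| > m, discard the oldest entry
```
*Figure 1: Chen's algorithm $\mathcal A(m)$ for $m\ge1$.*

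Chen starts with the goal in $W$, from where the first solved problem promotes it. Starting with it in $U$ changes nothing afterwards. We use two facts about the working memory.

- **(W1)** Unless it is promoted, a new entry stays in $W$ for at least the next $m$ arrivals.
- **(W2)** An entry is in $W$ for at most $m$ arrivals that belong to the current $R(U)$.

Both hold because an entry is discarded exactly when $m$ newer ones have accumulated. No arrival decreases the number of newer entries or increases it by more than one, and an arrival in $R(U)$ increases it. Both facts also hold if $W$ is a rotating list whose vacated places are not reused early.

The algorithm $\mathcal A(0)$ puts every solved problem directly into $U$. For $m\ge 0$, let $U_n$ be the permanent memory of $\mathcal A(m)$ after $n$ independent problems from $\mu$. The expected failure probability is
$$f(R,m,n)=\mathbf E\,[\,1-\mu(R(U_n))\,].$$
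It is nonincreasing in $n$. For $\mathcal A(0)$, strengthening $R$ can only decrease it. For $m\ge1$ this is false, as we now illustrate.

## 3 A Two-Door Example

Let $X$ consist of two doors $c$ and $d$ and three rooms $O$, $F$ and $E$, containing $n$, $n$ and $100n$ problems. Let $\mu$ be uniform. The goal solves $O\cup\{c\}$ directly. The other reductions are symmetric: $c$ is adjacent to $d$ and to all of $F$, and $d$ is adjacent to all of $E$.

Learning here is fast. Two consecutive arrivals are $c$ followed by a member of $F$ with probability $\Theta(1/n)$, and such a pair leaves $c$ in $U$. After that, $d$ followed by a member of $E$ leaves $d$ in $U$. Training takes $O(n)$ problems.

Now strengthen the local search so that the goal also solves $F$. The only problem that can still promote $c$ is $d$. Both doors must therefore arrive close together, which takes order $n^2/m$ problems. Until then, all of $E$ is unsolved. One might expect longer or more tangled examples to compound this loss. For fixed $m$, we show that they cannot raise the exponent.

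## 4 Theory

We first state the general upper bound and then the examples that match it. Proofs are in the appendix.

**Theorem 1** *Take any domain and any local searches $R\subseteq R'$. Let $n,m,m'\ge1$ and $0<\varepsilon\le1$, and put $H=1+\ln n$. Then*
$$f(R',m',T)\le f(R,m,n)+\varepsilon\qquad\text{whenever } T\ge 5000\,\varepsilon^{-2}n^2\sqrt m\,H, \tag{1}$$
$$f(R',m',T)\le f(R,0,n)+\varepsilon\qquad\text{whenever } T\ge 5000\,\varepsilon^{-2}n^{5/2}H. \tag{2}$$

The bounds do not involve the size of the domain, the length of solutions, or the probability of any bottleneck. The second is already of interest when $R'=R$, since it then bounds the price of the promotion rule itself.

The proof takes the trail by which the faster run solves a test problem, and plants it in the input of the slower run. Where necessary, each marker is followed by a problem that forces its promotion. We then show that an ordinary random input of the stated length is nearly as good as a planted one.

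**Theorem 2** *There are absolute constants $\alpha>0$ and $\beta\in\mathbb N$ such that, for each $n$, the following examples exist with $\mu$ uniform.*

*(a) For each $1\le m\le n$, there are $R\subseteq R'$ with $f(R,m,\beta n)\le\frac1{10}$, such that $f(R',m',T)\ge\frac9{10}$ whenever $1\le m'\le\sqrt n$ and $T\le\alpha n^2\sqrt m/m'$.*

*(b) There are symmetric $R\subseteq R'$ with $f(R,m,\beta n)\le\frac1{10}$ for all $m\ge1$, such that $f(R',m',T)\ge\frac9{10}$ whenever $m'\ge1$ and $T\le\alpha n^2/m'$.*

*(c) There is a symmetric $R$ with $f(R,0,\beta n)\le\frac1{10}$, such that $f(R,m',T)\ge\frac9{10}$ whenever $1\le m'\le\sqrt n$ and $T\le\alpha n^{5/2}/m'$.*

For fixed $m'$ and fixed $\varepsilon<4/5$, both bounds of Theorem 1 are therefore optimal up to the factor $H$. A single narrow door gives only the exponent $2$. The extra factor in (a) and (c) comes from a corridor that has many separate entrances, each too small to be noticed often.

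## 5 Application to Resource Bounds and Memory

Chen considers a family of procedures $\mathsf{local}(c)$, indexed by a bound $c$ on the search cost. Raising $c$ strengthens the corresponding relation $R_c$, so Theorem 1 limits the number of training problems that a generous bound can waste.

**Corollary 1** *If $\mathcal A(m)$, $m\ge1$, reaches expected failure probability $\delta$ after $n$ problems with some resource bound, then with every larger bound it reaches $\delta+\varepsilon$ after $O(\varepsilon^{-2}n^2\sqrt m\,H)$ problems.*

The purpose of promotion is to save memory. On a random digraph, Chen showed that the first $k$ markers of $\mathcal A(1)$ are on average at least as good as the first $k$ of $\mathcal A(0)$. On other domains this order can be reversed, and we can say by how much.

**Theorem 3** *Let $m'\ge1$.*

*(a) In every domain, the expected number of markers that $\mathcal A(m')$ promotes in $T$ steps is at most $\sqrt{m'T}$. Hence it reaches expected failure probability $f(R,0,n)+\varepsilon$ with an expected $O(\varepsilon^{-1}n^{5/4}\sqrt{m'H})$ promoted markers.*

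*(b) In the example of Theorem 2(c), with $m'$ fixed and $n\to\infty$, the algorithm $\mathcal A(m')$ promotes $\Omega(n^{5/4})$ markers in its first $\lfloor\alpha n^{5/2}/m'\rfloor$ steps with probability $1-o(1)$.*

At the time in (b), the expected failure probability is still at least $9/10$. In the same domain, $\mathcal A(0)$ reaches $1/10$ having stored at most $\beta n$ problems.

## 6 Conclusion

For a working memory of fixed size and a fixed tolerance, we have found three worst-case exponents of bootstrap search. A stronger local search can raise the training time from $n$ to $n^2$. Matching $n$ steps of the algorithm that stores everything can take $n^{5/2}$ problems and $n^{5/4}$ markers. Up to logarithms, no finite domain is worse.

Two gaps remain between our bounds. One is the factor $H$. The other is the benefit of a growing working memory in the slower run: Theorem 1 gains nothing from $m'$, while the bounds in Theorem 2 decrease as $1/m'$. Also, our results concern the time to reach a given failure probability. They do not bound the time to solve every problem, which is what Chen measured in his workcell.

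## A Proofs

For an entry of $W$, its *cell* is the set of problems whose arrival would promote it. The cells are disjoint from each other and from $R(U)$. We use the convention $0/0=0$.

**Proof (Theorem 1)** Run $\mathcal A(m)$ with $R$ on independent problems $x_1,\dots,x_n$, followed by a test problem $z=x_{n+1}$. Call this the *reference run*, and name its entries by their arrival times. Let $p$ be the probability that it solves $z$, using both $U$ and $W$. Then $1-p\le f(R,m,n)$.

When $m\ge n$, nothing is discarded before $z$ is processed. The run then does not depend on $m$, and $1-p=f(R,0,n)$. So we may assume $m\le n$, and both (1) and (2) follow once we prove
$$f(R',m',2nB)\le 1-p+\varepsilon,\qquad B=\lceil 2000\,\varepsilon^{-2}n\sqrt m\,H\rceil. \tag{3}$$
Call $\mathcal A(m')$ with $R'$ the *learner*, and write $U'$ for its permanent memory. Put $K=32mH/\varepsilon$.

*Step 1: Trails and weights.* Each solved problem in the reference run has a parent, the entry to which it was reduced. The *trail* of a solved index $t$ is the set of its ancestors other than $o$. It is determined by $x_1,\dots,x_t$.

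Let $\Gamma$ be the trail of $n+1$, or the empty set if $z$ is unsolved. For $s\in\Gamma$, let $s^+$ be the next member of $\Gamma\cup\{n+1\}$, and put $d_s=s^+-s$. Then $x_{s^+}\in R(x_s)$ and $\sum_{s\in\Gamma}d_s\le n$.

Suppose that entry $s$ is promoted when its cell has mass $G$ and $R(U)$ has mass $u$. Define
$$\pi_s=\frac{2mG}{2mG+u}.$$
For $s<t$, let $w(s,t)$ be $1$ if $s$ is in $W$ when $x_t$ arrives, $\pi_s$ if it is then in $U$, and $0$ otherwise. This weight is determined by $x_1,\dots,x_{t-1}$.

**Lemma 1** *For $t\le n+1$, we have $\mathbf E\sum_{s<t}w(s,t)\le4mH$.*

*Proof.* The entries of $W$ contribute at most $m$. At any step, the probability of a promotion with $G<1/n$ is at most $m/n$. Since $\pi_s\le1$, these promotions contribute at most $m$ in expectation. Every other promotion satisfies
$$\pi_s\le\frac{2mG}{u+G}\le2m\int_u^{u+G}\frac{dv}{\max(v,1/n)}.$$
After the promotion, $R(U)$ has mass at least $u+G$, so these intervals do not overlap. The integral over $[0,1]$ equals $H$. The total is at most $2m+2mH\le4mH$. ∎

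*Step 2: Planting.* Divide the learner's input $y$ into $n$ blocks, each of $B$ *slots*, with two consecutive problems in each slot. Choose independent uniform $b_1,\dots,b_n\in\{1,\dots,B\}$, and write $\omega=(x_1,\dots,x_n,b_1,\dots,b_n)$. Under the law $P$, the input consists of independent samples from $\mu$, independent of $(\omega,z)$.

For $s\in\Gamma$, take $U'$ just before slot $b_s$ of block $s$, and put
$$N_s=R(x_s)\setminus R'(U'),\qquad g_s=\mu(N_s).$$
Call $s$ *active* if $x_{s^+}\in N_s$.

The planted law $Q$ keeps the distribution of $(\omega,z)$ and generates the slots in order. If $s$ is active, slot $b_s$ of block $s$ receives $x_s$ followed by a sample from $\mu(\cdot\mid N_s)$. Every other slot receives two independent samples from $\mu$. Writing $(y_s,y'_s)$ for the contents of slot $b_s$ of block $s$, the density of $Q$ with respect to $P$ is
$$\rho=\prod_{s\text{ active}}\frac{\mathbf 1[y_s=x_s]\;\mathbf 1[y'_s\in N_s]}{\mu(x_s)\,g_s}. \tag{4}$$

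**Lemma 2** *If the reference run solves $z$ and $\rho>0$, then $z\in R'(U')$ at the end of the input.*

*Proof.* The first member of $\Gamma\cup\{n+1\}$ is a problem in $R(o)\subseteq R'(o)$. Suppose inductively that $s\in\Gamma$ and $x_s\in R'(U')$ at the start of block $s$. If $s$ is inactive, then $x_{s^+}\in R'(U')$ already when slot $b_s$ is reached.

If $s$ is active, the learner solves $x_s$ without a promotion and makes it the newest entry of its working memory. The next problem lies in $R'(x_s)\setminus R'(U')$, so it promotes $x_s$. In both cases $x_{s^+}\in R'(U')$ at the end of block $s$. ∎

Although $\Gamma$ depends on the whole reference run, the sets $N_s$ do not look ahead. To see this, generate each slot from its prescribed distribution using its own independent random number. Write $\xi$ for the collection of these numbers.

For any solved $s\le n$, simulate the input up to slot $b_s$ of block $s$, planting along the trail of $s$. This requires only the ancestors of $s$ and their successors on that trail, all of which are at most $s$. Define $N_s$ from this simulation, and put $N_s=\emptyset$ if $s$ is unsolved. For $s\in\Gamma$, this agrees with the earlier definition. Hence:

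> (∗) Given $b_1,\dots,b_n$ and $\xi$, the set $N_s$ is a function of $x_1,\dots,x_s$.

*Step 3: Truncation.* Put $\lambda_t=2n$ for $t\le n$ and $\lambda_{n+1}=2$, so that $\sum_t1/\lambda_t=1$. A *chain* is a nonempty sequence $s_1,\dots,s_\ell$ of active indices with $s_{i+1}=s_i^+$. Let $\chi$ indicate that the reference run solves $z$ and that every chain satisfies
$$w(s_1,s_1^+)\prod_{i=1}^{\ell}\frac1{\lambda_{s_i^+}\,g_{s_i}}\le K. \tag{5}$$

**Lemma 3** $\mathbf E_Q\,\chi\ge p-\varepsilon/4$.

*Proof.* If a chain violates (5), then $Y>K$, where
$$Y=\sum_{\ell\ge1}\ \sum_{s_1<\dots<s_{\ell+1}\le n+1}w(s_1,s_2)\prod_{i=1}^{\ell}\frac{\mathbf 1[x_{s_{i+1}}\in N_{s_i}]}{\lambda_{s_{i+1}}\,\mu(N_{s_i})}.$$
Condition on $b_1,\dots,b_n$ and $\xi$. By (∗), the ratio $\mathbf 1[x_{s_{i+1}}\in N_{s_i}]/\mu(N_{s_i})$ has mean at most $1$ given the problems before time $s_{i+1}$. Remove these ratios one at a time, starting with the last, and then sum over $s_1$ by Lemma 1. This gives
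$$\mathbf E_QY\le4mH\Big(\prod_t(1+1/\lambda_t)-1\Big)\le4mH(e-1)\le8mH.$$
By Markov's inequality, $Q(Y>K)\le8mH/K=\varepsilon/4$. ∎

*Step 4: The cost of an overlap.* Let $I\subseteq\Gamma$ be nonempty. Call $s\in I$ *linked* if $s^+\in I\cup\{n+1\}$, and *free* otherwise. A *head* is a linked index that is not the successor of a member of $I$. If there are $h$ heads, define
$$a(I)=4^{|I|}K^h\prod_{s\text{ linked}}\lambda_{s^+}\prod_{s\text{ free}}Hd_s.$$
This number depends only on $I$ and the reference run, not on $y$.

**Lemma 4** *For every reference run, $\sum_{\emptyset\ne I\subseteq\Gamma}a(I)B^{-|I|}\le\varepsilon/2$.*

*Proof.* Split $I\cup\{n+1\}$ into maximal stretches of consecutive members of $\Gamma\cup\{n+1\}$. Each stretch ends at a free index or at $n+1$. Its other members are linked, and if there are any, exactly one is a head. The quantity $a(I)B^{-|I|}$ is a product over the stretches.

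Put $\kappa=16Kn/B$. Since $8n/B\le1/2$, we have $K\sum_{\ell\ge1}(8n/B)^\ell\le\kappa$. Thus the possible stretches ending at a free index $s$ have total weight at most $4Hd_s(1+\kappa)/B$. Since $\lambda_{n+1}=2$, those ending at $n+1$ have total weight at most $1+\kappa/n$. Ignoring the requirement that stretches be separated gives
$$1+\sum_{I\ne\emptyset}a(I)B^{-|I|}\le\Big(1+\frac\kappa n\Big)\prod_{s\in\Gamma}\Big(1+\frac{4Hd_s(1+\kappa)}B\Big)\le\exp\Big(\frac\kappa n+\frac{4Hn(1+\kappa)}B\Big).$$
Our choices of $K$ and $B$ give $\kappa\le0.256\,\varepsilon\sqrt m$ and $4Hn/B\le0.002\,\varepsilon^2/\sqrt m$. As $m\le n$, the exponent is at most $0.26\,\varepsilon$. Finally, $e^{0.26\varepsilon}-1\le\varepsilon/2$. ∎

*Step 5: The second moment.* Let $Z=\mathbf E_P[\chi\rho\mid z,y]$. Lemma 3 gives $\mathbf E_PZ\ge p-\varepsilon/4$. By Lemma 2, $Z>0$ implies that the learner's permanent memory solves $z$. Since $\mathbf 1[Z>0]\ge2Z-Z^2$, inequality (3) will follow from
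$$\mathbf E_PZ^2\le p+\varepsilon/2. \tag{6}$$

Let $\tilde\omega$ be an independent copy of $\omega$, used with the same $z$ and $y$. Mark its associated quantities by tildes. Then $\mathbf E_PZ^2=\mathbf E_P[\chi\tilde\chi\rho\tilde\rho]$. Let $S$ be the set of indices $s$ that are active in both copies and have $b_s=\tilde b_s$.

Define a doubly planted law $Q_2$ as follows. A slot is filled by the first copy's rule if that copy is active there. Otherwise it is filled by the second copy's rule if that copy is active there. All remaining slots are filled from $\mu$. Let $\sigma$ be the density of $Q_2$ with respect to $P$. If $s\in S$ and $\tilde x_s=x_s$, then $\tilde N_s=N_s$. Hence (4) gives
$$\rho\tilde\rho=\sigma\prod_{s\in S}\frac{\mathbf 1[\tilde x_s=x_s]}{\mu(x_s)\,\tilde g_s}. \tag{7}$$

The event $S=\emptyset$ therefore contributes at most $p$ to $\mathbf E_PZ^2$. On the event $S\ne\emptyset$, use $1\le(r+r^{-1})/2$ with $r=a(S)/\tilde a(S)$. Exchanging the two copies shows that the terms with $r$ and $r^{-1}$ contribute equally. By (7),
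$$\mathbf E_PZ^2\le p+\sum_{I\ne\emptyset}\mathbf E_{Q_2}\Big[\mathbf 1[I\subseteq\Gamma]\;a(I)\;\mathbf 1[b_s=\tilde b_s\text{ for all }s\in I]\;V_I\Big], \tag{8}$$
where the sum is over subsets of $\{1,\dots,n\}$. Here $V_I=0$ unless all of $I$ is active in the second copy, in which case
$$V_I=\frac{\tilde\chi}{\tilde a(I)}\prod_{s\in I}\frac{\mathbf 1[\tilde x_s=x_s]}{\mu(x_s)\,\tilde g_s}.$$

**Lemma 5** $\mathbf E_{Q_2}[V_I\mid\omega,z,\tilde b_1,\dots,\tilde b_n]\le1$.

*Proof.* Condition also on the random numbers $\xi$ that generate the slots. The only remaining randomness is in the independent problems $\tilde x_1,\dots,\tilde x_n$. The argument for (∗) applies again, now simulating the fixed first copy as well. It extends $\tilde N_s$ to a function of $\tilde x_1,\dots,\tilde x_s$, defined for every $s$.

For the rest of this proof, $U$, $W$, cells, successors, weights and the classification of $I$ all refer to the second reference run.

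Suppose that $V_I>0$. Let $L$ be the set of free indices. Let $J$ be the set of heads $s$ that are already in $U$ when $\tilde x_{s^+}$ arrives. Then $w(s,s^+)=\pi_s$ for $s\in J$, and $w(s,s^+)=1$ for every other head.

The linked indices split into maximal chains, each starting at a head. Applying (5) to these chains cancels the factors $K$ and $\lambda$ in $\tilde a(I)$. We obtain
$$V_I\le4^{-|I|}\,2^{|J|}\,M\prod_{s\in L}\frac1{Hd_s}, \tag{9}$$
where
$$M=\prod_{s\in I}\frac{\mathbf 1[\tilde x_s=x_s]}{\mu(x_s)}\ \prod_{s\in L}\frac{\mathbf 1[\tilde x_{s+d_s}\in\tilde N_s]}{\mu(\tilde N_s)}\ \prod_{s\in J}\frac1{2\pi_s}.$$

A *pattern* consists of disjoint sets $L,J\subseteq I$ and positive integers $(d_s)_{s\in L}$, such that the times $s+d_s$ are distinct, at most $n$, and outside $I$. The data in (9) form a pattern. For each fixed pattern, define factors $\phi_1,\dots,\phi_n$ as follows.

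1. If $t\in I$, let $\phi_t=\mathbf 1[\tilde x_t=x_t]/\mu(x_t)$.
2. If $t=s+d_s$ with $s\in L$, let $\phi_t=\mathbf 1[\tilde x_t\in\tilde N_s]/\mu(\tilde N_s)$.
3. Otherwise, let $j\le m$ be the number of members of $J$ in $W$ when $\tilde x_t$ arrives, and let $u=\mu(R(U))$ at that moment. Put
$$\phi_t=\begin{cases}1-j/(2m)&\text{if }\tilde x_t\in R(U),\\ 1+u/(2mG)&\text{if $\tilde x_t$ lies in the cell, of mass $G$, of a member of $J$},\\ 1&\text{otherwise.}\end{cases}$$

Each $\phi_t$ is nonnegative, is determined by $\tilde x_1,\dots,\tilde x_t$, and has mean at most $1$ given the earlier problems. In the third case, this is because $R(U)$ lowers the mean by $uj/(2m)$, while each of at most $j$ nonempty cells raises it by $u/(2m)$. Hence $\Phi=\prod_t\phi_t$ has mean at most $1$.

We claim that $\Phi\ge M$ for the pattern that actually occurs. Times of the first two kinds supply the first two products in $M$, and all these times lie on the trail $\tilde\Gamma$. Each $s\in J$ is promoted strictly between $s$ and $s^+$, hence at a time of the third kind. That time contributes exactly $1/\pi_s$.

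It remains to bound the factors $1-j/(2m)$. By convexity, $1-j/(2m)\ge2^{-j/m}$ for $0\le j\le m$. By (W2), each member of $J$ is counted in at most $m$ of these factors. Their product is therefore at least $2^{-|J|}$, which proves the claim.

Now replace $M$ by $\Phi$ in (9), sum over all patterns, and take expectations. Each index of $I$ is in $J$, or in $L$ with some gap $d\le n$, or in neither. The result is at most
$$4^{-|I|}\Big(2+\sum_{d=1}^n\frac1{Hd}+1\Big)^{|I|}\le1. \qquad\blacksquare$$

In (8), the slot numbers agree on $I$ with probability $B^{-|I|}$, independently of the first reference run. Lemmas 5 and 4 now give (6). This proves (3), and with it the theorem. ∎

**Proof (Theorem 2)** All implied constants below are absolute. Each example has a set $O\subseteq R(o)$ of mass at least $1/106$, and a set $E$ of mass at least $100/106$. If $U$ solves all of $E$ with probability at least $0.97$, the expected failure probability is below $1/10$. If $U$ solves none of $E$ with probability at least $0.96$, it is above $9/10$.

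We use one estimate repeatedly. Suppose that an entry of $\mathcal A(m')$ can be promoted only by problems in a fixed set of mass $\gamma$, disjoint from $O$. By (W2), such a problem must arrive before the $m'$th subsequent arrival from $O$. The expected number that do so is $m'\gamma/\mu(O)$. So, conditionally on the past at its insertion,
$$\Pr(\text{the entry is promoted})\le106\,m'\gamma. \tag{10}$$

*(a)* Let $X$ be the disjoint union of the following sets, where $i=1,\dots,m$.

| Set | $O$ | $A_i$ | $C=\{c_1,\dots,c_m\}$ | $D$ | $E$ | $F_0$ | $F_i$ |
|---|---|---|---|---|---|---|---|
| Size | $nm$ | $m$ | $m$ | $m$ | $100nm$ | $nm$ | $n$ |

Then $103nm\le|X|\le106nm$. With $A=\bigcup_iA_i$, define
$$R(o)=O\cup A,\qquad R(v)=\begin{cases}\{c_i\}\cup F_i&v\in A_i,\\ D\cup F_0&v\in C,\\ E&v\in D,\\ \emptyset&\text{otherwise.}\end{cases}$$
Obtain $R'$ by adding $F_0,\dots,F_m$ to $R(o)$. Call $i$ *open* once $U$ contains a member of $A_i$.

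First consider $\mathcal A(m)$ with $R$. We have $\mu(A_i)=\Omega(1/n)$ and $\mu(F_i)=\Omega(1/m)$. So in any period of $2n$ steps, with probability $\Omega(1)$, a member of $A_i$ arrives in the first half and is followed within $m$ steps by a member of $F_i$. By (W1), $i$ is then open. After $O(1)$ periods, each $i$ is open with probability at least $0.995$. By Markov's inequality, at least half are open with probability at least $0.99$.

From then on, each disjoint pair of arrivals has probability $\Omega(1/n)$ of being some $c_i$ with $i$ open, followed by a member of $F_0$. This leaves a member of $C$ in $U$. After that, each pair has probability $\Omega(1/n)$ of being a member of $D$ followed by a member of $E$. This leaves a member of $D$ in $U$. Each of these two stages finishes within $O(n)$ steps with probability at least $0.99$. Hence $f(R,m,\beta n)\le1/10$ for large enough $\beta$.

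Now consider $\mathcal A(m')$ with $R'$ for $T$ steps. The expected number of arrivals from $A$ is $O(Tm/n)$. An entry from $A_i$ can be promoted only by $c_i$, so by (10) it is promoted with probability $O(m'/(nm))$. The expected number of promotions from $A$ is therefore $O(m'T/n^2)$.

A solved arrival $c_i$ either causes one of these promotions or finds $i$ already open. Each $c_i$ has mass $O(1/(nm))$, so the expected number of solved arrivals from $C$ is
$$O\Big(\frac{m'T}{n^2}\Big(1+\frac T{nm}\Big)\Big).$$
An entry from $C$ can be promoted only by a member of $D$, hence with probability $O(m'/n)$. The probability that any entry from $C$ is promoted is thus
$$O\Big(\frac{m'^2T}{n^3}+\frac{m'^2T^2}{n^4m}\Big). \tag{11}$$
For $m'\le\sqrt n$ and $T\le\alpha n^2\sqrt m/m'$, this is $O(\alpha+\alpha^2)$, which is below $0.04$ for small $\alpha$. Until such a promotion, no problem in $D$ or $E$ is solved.

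*(b)* Use the example of Section 3. The two stages described there each finish within $O(n)$ steps with probability at least $0.99$, for every $m\ge1$. With $R'$, the expected number of arrivals of $c$ is $O(T/n)$. By (10), each is promoted with probability $O(m'/n)$. So for small $\alpha$ and $T\le\alpha n^2/m'$, with probability at least $0.96$ none is promoted. In that case neither $d$ nor any member of $E$ is solved.

*(c)* Take the sets of (a) with $m=n$, omitting $F_1,\dots,F_n$, and let $R(o)=O\cup A$. Join symmetrically each $A_i$ to $c_i$, all of $C$ to all of $D$, and all of $D$ to all of $E$. Also split each of $O$ and $F_0$ into $k=\lfloor n^{5/4}\rfloor$ nearly equal groups. Join the $j$th group of $O$ symmetrically to the $j$th group of $F_0$. These last edges are needed only for Theorem 3.

Algorithm $\mathcal A(0)$ opens at least half of the indices $i$ within $O(n)$ steps. It then stores a member of $C$ within $O(n)$ more steps, and a member of $D$ within $O(n)$ more. Each stage succeeds with probability at least $0.99$.

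For $\mathcal A(m')$, stop at the first promotion of an entry from $C$. Before that time, no member of $D$ or $E$ is solved, so $c_i$ can be solved only through $A_i$. Since $A\subseteq R(o)$, entries from $C$ can still be promoted only by members of $D$. The derivation of (11) applies unchanged, with $m=n$. ∎

**Proof (Theorem 3)** *(a)* At step $t$, let $G_1,\dots,G_j$ be the masses of the cells, where $j\le m'$. The conditional probability of a promotion is $r_t=\sum_iG_i$. Promoting entry $i$ increases $\mu(R(U))$ by at least $G_i$, so the conditional expected increase is at least $\sum_iG_i^2\ge r_t^2/m'$.

The total increase is at most $1$, so $\sum_t\mathbf Er_t^2\le m'$. By the Cauchy–Schwarz inequality, $\sum_{t\le T}\mathbf Er_t\le\sqrt{m'T}$. The second assertion follows by taking the smallest $T$ allowed in (2).

*(b)* Divide the input into disjoint consecutive pairs. Say that a pair *hits* $j$ if its first problem is in the $j$th group of $O$ and its second is in the $j$th group of $F_0$. Such a pair leaves a member of that group of $O$ in $U$.

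A given pair hits $j$ with probability $\Omega(k^{-2})=\Omega(n^{-5/2})$. For fixed $m'$ there are $\Omega(n^{5/2})$ pairs, so each $j$ is hit with probability $\Omega(1)$. A pair hits at most one index, so the events that different indices are hit are pairwise negatively correlated. The number of indices hit therefore has mean $\Omega(k)$ and variance at most its mean. Chebyshev's inequality completes the proof. ∎

## References

[Achlioptas and Coja-Oghlan, 2008] D. Achlioptas and A. Coja-Oghlan. Algorithmic Barriers from Phase Transitions. *Proc. of the 49th FOCS*, pp. 793–802, 2008.

[Belady et al., 1969] L. Belady, R. Nelson, and G. Shedler. An Anomaly in Space-Time Characteristics of Certain Programs Running in a Paging Machine. *Communications of the ACM*, **12**, 1969.

[Chen, 1995] P. Chen. On Bootstrapping Local Search with Trail-Markers. *Proc. of the 14th IJCAI*, 1995.

[Dobson and Bekris, 2014] A. Dobson and K. Bekris. Sparse Roadmap Spanners for Asymptotically Near-Optimal Motion Planning. *Int. J. of Robotics Research*, **33**, 2014.

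[Frankston et al., 2021] K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus Fractional Expectation-Thresholds. *Annals of Mathematics*, **194**, pp. 475–495, 2021.

[Graham, 1969] R. Graham. Bounds on Multiprocessing Timing Anomalies. *SIAM J. on Applied Mathematics*, **17**, 1969.

[Hsu et al., 1999] D. Hsu, J.-C. Latombe, and R. Motwani. Path Planning in Expansive Configuration Spaces. *Int. J. of Computational Geometry and Applications*, **9**, 1999.

[Kavraki et al., 1998] L. Kavraki, M. Kolountzakis, and J.-C. Latombe. Analysis of Probabilistic Roadmaps for Path Planning. *IEEE Trans. on Robotics and Automation*, **14**, 1998.

[Mossel et al., 2022] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A Second Moment Proof of the Spread Lemma. arXiv:2209.11347, 2022.

[Shaw et al., 2024] S. Shaw, A. Curtis, L. Kaelbling, T. Lozano-Pérez, and N. Roy. Towards Practical Finite Sample Bounds for Motion Planning in TAMP. arXiv:2407.17394, 2024.

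[Siméon et al., 2000] T. Siméon, J.-P. Laumond, and C. Nissoux. Visibility-Based Probabilistic Roadmaps for Motion Planning. *Advanced Robotics*, **14**, 2000.

[Tsao et al., 2020] M. Tsao, K. Solovey, and M. Pavone. Sample Complexity of Probabilistic Roadmaps via ε-nets. *IEEE Int. Conf. on Robotics and Automation*, 2020. arXiv:1909.06363.
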